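\documentclass{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\medskip\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}

\newcommand{\OT}{\operatorname{OT}}
\newcommand{\LOT}{\operatorname{LOT}}
\newcommand{\LSOT}{\operatorname{LSOT}}
\newcommand{\rankp}{\operatorname{rank}_+}
\newcommand{\CB}{\mathbf{C}}
\newcommand{\EB}{\mathbf{E}}
\newcommand{\LB}{\mathbf{L}}
\newcommand{\SB}{\mathbf{S}}
\newcommand{\TB}{\mathbf{T}}
\newcommand{\XB}{\mathbf{X}}
\newcommand{\YB}{\mathbf{Y}}
\newcommand{\aB}{\mathbf{a}}
\newcommand{\pB}{\mathbf{p}}
\newcommand{\qB}{\mathbf{q}}
\newcommand{\uB}{\mathbf{u}}
\newcommand{\vB}{\mathbf{v}}
\newcommand{\oneB}{\mathbf{1}}

\title{A Short Proof of the Error Bound for\\ Low-rank and Sparse Optimal Transport}
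\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport (OT) can be approximated by requiring the transport plan to be a low-rank matrix plus a sparse one.
Liu, Zhang, Zheng and Qian bound the resulting error through a stability analysis of Sinkhorn projections.
This paper proves their bound, with the same constants, in a few lines and without any lemma.
If the rank or the sparsity budget is too small for the given decomposition of an optimal plan, the bound is so large that every transport plan satisfies it.
If both budgets suffice, the optimal plan is itself feasible, provided that its sparse part is non-negative.
The original statement omits this proviso, and we show by an example that it is false without it.
\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two probability measures by the least cost of moving one onto the other.
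A transport plan between measures on $m$ and $n$ points has $mn$ entries, so for large problems one often restricts the search to plans with a compact description.
It then matters how much the restriction raises the cost.

{\bf Low-rank and sparse plans.}
\citet{liu2021} allow the sum of a matrix of non-negative rank at most $r$ and a non-negative matrix with at most $\rho$ nonzero entries.
Their main result, Theorem~1, bounds the error of this approximation.
The argument truncates the two parts of an optimal plan and restores the marginals by a Sinkhorn projection, a tool whose stability was studied by \citet{altschuler2019}.
It controls the projection using first-order optimality, a modified logarithm, a Pinsker-type inequality and Frobenius-norm estimates.
We know of no other proof of their theorem.

{\bf Low-rank plans.}
The closest later work concerns the model without a sparse part \citep{forrow2019,scetbon2021}.
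For a non-negative cost matrix $\CB$ and $2\le r\le\min\{m,n\}$, \citet[Proposition~1]{scetbon2022} bound the error by $\|\CB\|_\infty\ln(\min\{m,n\}/(r-1))$, and they note that this improves on the estimate of Liu et al.
Their proof sorts the rank-one terms of an optimal plan by mass, keeps the $r-1$ heaviest, and merges the others.
\citet{halmos2024} sharpen this bound, and \citet{clement2026} extend it to several marginals.

In this paper, we observe that the theorem of Liu et al.\ needs no approximating plan at all.
Its right-hand side is either zero or at least $2\|\CB\|_\infty$, and it is a standard fact that the costs of two plans never differ by more than $2\|\CB\|_\infty$.
We make two contributions, neither of which we have seen elsewhere.
\begin{enumerate}
\item We derive the error bound directly from the definitions of its constants (Theorem~\ref{thm:main}).
\item We show that the printed statement is false in one case, where a sign condition is missing (Proposition~\ref{prop:sign}). We add the condition in that case only.
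\end{enumerate}

\paragraph{Notation.}
Indices start at $0$, inequalities between matrices are entrywise, $\oneB$ is a vector of ones, and $x_+=\max\{x,0\}$.
We write $\langle\XB,\YB\rangle=\sum_{ij}X_{ij}Y_{ij}$, $\|\XB\|_1=\sum_{ij}|X_{ij}|$ and $\|\XB\|_\infty=\max_{ij}|X_{ij}|$.
The number of nonzero entries of $\XB$ is $\|\XB\|_0$.
Its smallest positive entry is $\mu(\XB)$, with $\mu(\XB)=+\infty$ if there is none.

\section{Preliminaries}

\subsection{Optimal Transport}

Fix probability vectors $\pB\in\mathbb{R}^m$, $\qB\in\mathbb{R}^n$ and a cost matrix $\CB\in\mathbb{R}^{m\times n}$.
The set of transport plans and the OT cost are
\[
\Pi(\pB,\qB)=\{\TB\ge0\mid\TB\oneB=\pB,\ \TB^\top\oneB=\qB\},
\qquad
\OT(\pB,\qB)=\min_{\TB\in\Pi(\pB,\qB)}\langle\CB,\TB\rangle.
\]
Liu et al.\ take the entries of $\CB$ to be distances. Here they may be any real numbers.

\subsection{Low-rank and Sparse Plans}

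\begin{definition}
For $\XB\ge0$, the non-negative rank $\rankp(\XB)$ is the least number of non-negative rank-one matrices with sum $\XB$. The zero matrix has non-negative rank $0$.
\end{definition}
For integers $r,\rho\ge0$, \citet{liu2021} define
\begin{gather}
\Omega_{r,\rho}=\big\{\LB+\SB\in\Pi(\pB,\qB)\ \big|\ \LB\ge0,\ \SB\ge0,\ \rankp(\LB)\le r,\ \|\SB\|_0\le\rho\big\},\label{eq:domain}\\
\LSOT_{r,\rho}(\pB,\qB)=\min_{\TB\in\Omega_{r,\rho}}\langle\CB,\TB\rangle.\notag
\end{gather}
The purely low-rank cost is $\LOT_r=\LSOT_{r,0}$.

The definition presupposes that $\Omega_{r,\rho}$ is nonempty, and we keep this convention.
It is automatic for $r\ge1$, because $\pB\qB^\top\in\Omega_{r,\rho}$.
For $r=0$ the set can be empty, and then there is no finite value to bound.

\section{Methodology}

We begin with the error bound and its two corollaries, and then turn to the sign condition.
All proofs appear in Appendix~\ref{app}.

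\subsection{The Approximation Error}\label{sec:error}

Let $\TB^*=\LB^*+\SB^*$ be an optimal plan, where $\LB^*\ge0$ and $\SB^*$ is a real matrix.
Put $r^*=\rankp(\LB^*)$ and $\rho^*=\|\SB^*\|_0$.
Let $\tilde\LB$ and $\tilde\SB$ be nearest to $\LB^*$ and $\SB^*$ in Frobenius norm, subject to $\rankp(\tilde\LB)\le r$ and $\|\tilde\SB\|_0\le\rho$.
The constants of Liu et al.\ are
\[
U=\max\{\|\LB^*\|_\infty,\|\SB^*\|_\infty\},
\qquad
\delta=e^{-2}\min\{\mu(\TB^*),\,\mu(\tilde\LB+\tilde\SB)\}.
\]

\begin{theorem}[Theorem 1 of \citet{liu2021}, corrected]\label{thm:main}
The inequality
\begin{equation}\label{eq:main}
\LSOT_{r,\rho}(\pB,\qB)-\OT(\pB,\qB)\le\frac{U\|\CB\|_\infty}{\delta}\Big(\sqrt{mn}\,(r^*-r)_++(\rho^*-\rho)_+\Big)
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(i)] $r<r^*$ or $\rho<\rho^*$, whatever the signs of the entries of $\SB^*$;
\item[(ii)] $r\ge r^*$, $\rho\ge\rho^*$ and $\SB^*\ge0$.
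\end{enumerate}
\end{theorem}
The condition $\SB^*\ge0$ in (ii) is the only hypothesis added to the original statement.

The proof rests on the fact that no entry of $\TB^*$ exceeds $2U$, which forces $U/\delta\ge2$.
In case (i) it gives the bound for every transport plan, including the most expensive one.
So in that case (\ref{eq:main}) says nothing specific about low-rank and sparse plans.

Doing without the Sinkhorn projection also avoids a gap in the original argument, since that projection need not exist.
For instance, if $\LB^*=0$, $\SB^*=\mathbf{I}/n$ and $1\le\rho<n$, then $\tilde\LB+\tilde\SB$ has a zero row, and no diagonal scaling gives it the required uniform marginals.

The two corollaries of Liu et al.\ hold without any sign condition.

\begin{corollary}\label{cor:sparse}
If $\rho\ge m+n-1$, then $\LSOT_{r,\rho}(\pB,\qB)=\OT(\pB,\qB)$ for every $r\ge0$.
\end{corollary}

\begin{corollary}\label{cor:lowrank}
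Let $r\ge1$ and $\delta_1=e^{-2}\min\{\mu(\TB^*),\mu(\tilde\LB)\}$. Then
\[
\LOT_r(\pB,\qB)-\OT(\pB,\qB)\le\frac{U\|\CB\|_\infty}{\delta_1}\Big(\sqrt{mn}\,(r^*-r)_++\rho^*\Big).
\]
\end{corollary}

\subsection{The Sign Condition}\label{sec:sign}

When $r\ge r^*$ and $\rho\ge\rho^*$, inequality (\ref{eq:main}) asserts that the error is zero.
Liu et al.\ treat this case as immediate, which it is when $\SB^*\ge0$.
However, their statement allows negative entries in $\SB^*$, while (\ref{eq:domain}) forbids them in $\SB$.
The next result shows that no proof can cover this generality.

\begin{proposition}\label{prop:sign}
Let $k$ and $\rho$ be integers with $1\le\rho<k/2$, and let $m=n=k+1$.
There are marginals $\pB,\qB$, a matrix of distances $\CB$, and an optimal plan $\TB^*=\LB^*+\SB^*$ with $\LB^*\ge0$ and $r^*=\rho^*=1$, such that
\[
\LSOT_{1,\rho}(\pB,\qB)-\OT(\pB,\qB)\ge\frac19\Big(1-\frac{2\rho}{k}\Big)^2.
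\]
\end{proposition}
For example, $k=3$ and $r=\rho=1$ give a $4\times4$ problem whose error is at least $1/81$, although the right-hand side of (\ref{eq:main}) is zero.

The mismatch can also be repaired by deleting the constraint $\SB\ge0$ from (\ref{eq:domain}).
With that definition, the proof of Theorem~\ref{thm:main} applies unchanged and gives (\ref{eq:main}) for every real $\SB^*$ in both cases.

\section*{Conclusion}

The error bound of Liu et al.\ follows from comparing its constants with the range of possible transport costs.
It holds as printed when either budget falls short.
When both budgets suffice, it holds if the sparse part is non-negative and can fail otherwise.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proofs for Sec.~\ref{sec:error}}

We first prove Theorem~\ref{thm:main}.

\begin{proof}
{\bf (i)} The plan $\TB^*$ has a positive entry, and each of its entries $L^*_{ij}+S^*_{ij}$ is at most $2U$.
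Hence $0<\delta\le2U/e^2\le U/2$.
One of the integers $r^*-r$ and $\rho^*-\rho$ is positive, so
$D:=\sqrt{mn}\,(r^*-r)_++(\rho^*-\rho)_+\ge1$.
The cost of a plan is a weighted average of the entries of $\CB$, so every $\TB\in\Pi(\pB,\qB)$ satisfies
\[
\langle\CB,\TB\rangle-\langle\CB,\TB^*\rangle\le2\|\CB\|_\infty\le\frac{U\|\CB\|_\infty}{\delta}\,D.
\]
Taking any $\TB\in\Omega_{r,\rho}$ gives (\ref{eq:main}).

\noindent{\bf (ii)} Here $\TB^*=\LB^*+\SB^*$ belongs to $\Omega_{r,\rho}$, so both sides of (\ref{eq:main}) are zero.
\end{proof}

\noindent Next we deduce Corollaries~\ref{cor:sparse} and~\ref{cor:lowrank}, in the same way as Liu et al.

\begin{proof}
Every vertex of the polytope $\Pi(\pB,\qB)$ has at most $m+n-1$ nonzero entries \citep{brualdi2006}, and some vertex is optimal.
If $\rho\ge m+n-1$, this vertex lies in $\Omega_{r,\rho}$ with $\LB=0$, which proves Corollary~\ref{cor:sparse}.

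Corollary~\ref{cor:lowrank} is Theorem~\ref{thm:main} with $\rho=0$, for which $\tilde\SB=0$ and $\delta=\delta_1$.
The sign condition in (ii) is automatic, because $\rho^*\le\rho=0$ forces $\SB^*=0$.
\end{proof}

\subsection{Proof for Sec.~\ref{sec:sign}}

Finally we prove Proposition~\ref{prop:sign}, which is not used in the proofs above.

\begin{proof}
Let $\aB=(k,1,\dots,1)^\top\in\mathbb{R}^{k+1}$, and let $\EB$ be the matrix whose only nonzero entry is $E_{00}=1$.
Set
\[
\LB^*=\frac{\aB\aB^\top}{3k^2},\qquad \SB^*=-\frac{\EB}{3},\qquad \CB=\oneB\oneB^\top+\EB.
\]
Then $r^*=\rho^*=1$.
The matrix $\TB^*=\LB^*+\SB^*$ is non-negative, has $T^*_{00}=0$, and has marginals
\[
\pB=\qB=\Big(\frac13,\frac{2}{3k},\dots,\frac{2}{3k}\Big)^\top.
\]
On distinct points $x_0,\dots,x_k,y_0,\dots,y_k$, let $d$ be the metric with $d(x_0,y_0)=2$ and with every other pair of distinct points at distance $1$.
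Then $C_{ij}=d(x_i,y_j)$.
A plan $\TB$ costs $1+T_{00}$, so $\TB^*$ is optimal and $\OT(\pB,\qB)=1$.

Put $\gamma=\frac13-\frac{2\rho}{3k}\in(0,\frac13)$.
It remains to show that $T_{00}\ge\gamma^2$ for every $\TB=\LB+\SB\in\Omega_{1,\rho}$, with $\LB$ and $\SB$ as in (\ref{eq:domain}).
Write $s=S_{00}\ge0$.
For $j\ge1$ we have $S_{0j}\le q_j=\frac{2}{3k}$, and at most $\rho$ of these entries are nonzero.
Since $p_0=\frac13$ and $\LB\ge0$, row $0$ of $\LB$ sums to at least $(\gamma-s)_+$.
The same argument applies to column $0$.
Writing $\LB=\uB\vB^\top$ with $\uB,\vB\ge0$, and using $\|\LB\|_1\le\|\TB\|_1=1$, we obtain
\[
(\gamma-s)_+^2\le\Big(u_0\sum_jv_j\Big)\Big(v_0\sum_iu_i\Big)=L_{00}\|\LB\|_1\le L_{00}.
\]
Also $(\gamma-s)_+^2\ge\gamma^2-2\gamma s$: expand the square if $s\le\gamma$, and otherwise the right-hand side is negative.
Therefore
\[
T_{00}=L_{00}+s\ge\gamma^2+(1-2\gamma)s\ge\gamma^2,
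\]
as required.
\end{proof}

\end{document}
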